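# False Limits of the Affine-Scaling Algorithm with Large Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under primal non-degeneracy, the affine-scaling algorithm with arbitrarily large steps is known to solve linearly constrained differentiable convex programs with a nonempty bounded optimal set. We prove that, for constraints in standard form without redundant inequalities, this hypothesis is also necessary. Take any vertex that lies on more facets than the dimension of the feasible set. For an open set of costs it is not optimal, and yet for every fixed step fraction close enough to one the algorithm converges to it from a suitable initial point. In assignment problems of order at least three, such a false limit exists for almost every cost matrix. We also show that false convergence can be stable: in a shortest path problem with three nodes, for every fraction close enough to one, a non-optimal path attracts an open set of initial points.

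Keywords: Interior point methods, affine-scaling algorithm, degeneracy, large steps, false convergence.

## 1 Introduction

This paper determines the polyhedra, described without redundant inequalities, on which the affine-scaling algorithm can safely take arbitrarily large steps.

The method is due to Dikin [3], whose convergence proof [4, 15] treats primal non-degenerate linear programs and short steps. Gonzaga [5] removed the restriction on the steps. Gonzaga and Carlos [6] extended this to convex objectives with a bounded optimal set: under primal non-degeneracy all accumulation points are optimal, however close to the boundary the steps go.

For degenerate linear programs the iterates still converge, as shown by Tseng and Luo [12]. Tsuchiya and Muramatsu [14] proved that the limit is optimal when each step covers a fixed fraction $\nu\le 2/3$ of the distance to the boundary. Above $2/3$ the dual estimates may oscillate; see Hall and Vanderbei [7] and Castillo and Barnes [2]. Mascarenhas [8] found a linear program and an initial point for which $\nu=0.999$ gives a non-optimal limit. Terlaky and Tsuchiya [11] explained his example geometrically and lowered the fraction to about $0.91$.

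These last two papers are the closest to ours. They show that non-degeneracy cannot simply be dropped, but they use specially designed constraints and initial points. This leaves room for the hope that large steps are safe on most degenerate polyhedra, or at least from almost every initial point. We prove that both hopes are unfounded.

First, *every* vertex that lies on more facets than the dimension of the polyhedron is a non-optimal limit for an open set of costs, for all fixed fractions close enough to one and suitable initial points. Hence, in the absence of redundant inequalities, the conclusion of [6] holds for all objectives *if and only if* the constraints are primal non-degenerate.

Second, we give a class of degenerate vertices that attract an open set of initial points without being optimal, again for all fixed fractions close enough to one. One of them occurs in a shortest path problem with seven arcs. We know of no published example with this property. In both results the threshold for $\nu$ depends on the problem, and we do not estimate it.

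Two known ideas guide the proofs. Near a face, the search direction imitates the direction of the problem restricted to that face (Megiddo and Shub [9]). From a well centered point, a very long step lands very close to the optimum (Tsuchiya and Monteiro [13]). We apply the second idea to faces on which a non-optimal vertex is optimal, and we chain such steps by running the algorithm backwards. The alternation between two positions used in Theorem 3.4 is modelled on [8, 11].

Section 2 states the algorithm and describes the geometry at a vertex. Section 3 constructs sequences converging to a prescribed vertex. Section 4 proves the necessity of non-degeneracy, and Section 5 treats stable false convergence.

**Remark on notation:** $X=\mathrm{diag}(x)$, $\mathcal N(A)$ is the null space of $A$, and $x_I$ is the subvector with indices in $I$. Norms are Euclidean. Super-indices distinguish vectors.

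## 2 The algorithm

We consider the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable and $A$ is an $m\times n$ matrix of rank $m$, $0<m<n$. The feasible set is called $P$. We assume that $P^o=\{x\in P\mid x>0\}$ is nonempty, so that $P$ has dimension $q=n-m$. Open subsets of $P^o$ are understood relative to its affine hull.

**Degeneracy.** A point $x\in P$ is *primal non-degenerate* if the columns of $A$ associated with its positive components have rank $m$. A vertex is *simple* if it lies on exactly $q$ facets. The constraints are *irredundant* if the $n$ inequalities define $n$ distinct facets.

For irredundant constraints a vertex is non-degenerate exactly when it is simple. The support of any feasible point contains the support of a vertex, so all points are non-degenerate as soon as all vertices are.

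**Multiplier estimates.** For $x\in P^o$ let

$$
z(x)=\big(I-A^T(AX^2A^T)^{-1}AX^2\big)\nabla f(x).
$$

This map is continuous on $P^o$ and satisfies

$$
X^2z(x)\in\mathcal N(A),\qquad z(x)^Th=\nabla f(x)^Th\quad\text{for all }h\in\mathcal N(A). \tag{2}
$$

We use the following classical fact [4, 10, 15]: the matrices $(AX^2A^T)^{-1}AX^2$ are bounded uniformly over all positive diagonal $X$. Thus $z(\cdot)$ is bounded on bounded subsets of $P^o$, with or without degeneracy.

**The iteration.** This is the algorithm of [6], with all variables restricted in sign.

**Algorithm 2.1** *Given $\theta\in(0,1)$ and $x^0\in P^o$, repeat for $k=0,1,\dots$ while $z(x^k)\neq0$:*

- Direction: $d^k=-X_k^2z(x^k)/\|X_kz(x^k)\|$.
- Maximum step: $\lambda_{\max}=\sup\{\lambda\mid x^k+\lambda d^k\ge0\}$.
- Line search: choose any $\bar\lambda\in[\theta,\lambda_{\max})$, and let $x^{k+1}$ minimize $f$ on $\{x^k+\lambda d^k\mid 0\le\lambda\le\bar\lambda\}$.

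The number $\theta$ is arbitrary and is fixed from now on. A *run* is a sequence that the algorithm can generate. An iteration has *fraction* $\nu$ if $\bar\lambda=\nu\lambda_{\max}$. Since $\lambda_{\max}\ge1$, any $\nu\in[\theta,1)$ is allowed when $\lambda_{\max}$ is finite. A run has *fixed fraction* $\nu$ if all its iterations have this fraction.

**Lemma 2.2** *Let $x,x^+\in P^o$ satisfy $x^+=x-\sigma^{-1}X^2z(x)$ with $\sigma>0$. Assume that $f$ decreases strictly along the segment from $x$ to $x^+$, and that $\epsilon=\min_i x_i^+/x_i\le1-\theta$. Then the iteration with fraction $1-\epsilon$ takes $x$ to $x^+$.*

**Proof:** The search ray leaves $P$ at $x+(x^+-x)/(1-\epsilon)$. The search segment is therefore $[x,x^+]$, and $x^+$ is the only minimizer on it. ∎

**The cone at a vertex.** Let $v$ be a vertex, and set

$$
N=\{i\mid v_i=0\},\quad B=\{i\mid v_i>0\},\quad K=\{h\in\mathcal N(A)\mid h_N\ge0\},\quad c=\nabla f(v).
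$$

The vertex is optimal if and only if $c^Th\ge0$ on $K$. The map $h\mapsto h_N$ is injective on $\mathcal N(A)$, so $\|h\|=O(\|h_N\|)$ there.

Fix a bounded neighborhood $\mathcal V$ of $v$ in which $v_i/2\le x_i\le2v_i$ for $i\in B$. Applying the last estimate to $h=X^2z(x)$, we see that for some constant $\zeta$

$$
\|z(x)\|\le\zeta,\qquad z_B(x)=O(\|x-v\|^2)\qquad\text{for }x\in P^o\cap\mathcal V. \tag{3}
$$

For a face $F$ of $K$, let $Z(F)$ be the set of $i\in N$ such that $h_i=0$ throughout $F$, and let $S(F)=N\setminus Z(F)$ be its *support*. Then $\mathrm{span}\,F=\{h\in\mathcal N(A)\mid h_{Z(F)}=0\}$. We call a face $F\ne\{0\}$ *ascending* if $c^Th>0$ for all nonzero $h\in F$.

At a simple vertex, two ascending facets force optimality. At any other vertex they do not.

**Lemma 2.3** *If $v$ is not simple, then there are facets $F_0,F_1$ of $K$ with $S(F_0)\cup S(F_1)=N$, and a nonempty open set $\mathcal C\subset\mathbb R^n$, such that for $c\in\mathcal C$ both facets are ascending and $v$ is not optimal.*

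**Proof:** For each facet of $K$ choose an extreme ray not contained in it. If each chosen ray lay in all the other facets, these rays would be linearly independent. This is impossible, because there are more than $q$ facets. So some extreme ray, generated by $\hat h$, lies outside two distinct facets $F_0,F_1$.

These facets span $\mathcal N(A)$. No coordinate $i\in N$ vanishes on all of $\mathcal N(A)$, since $P^o\neq\emptyset$. Hence their supports cover $N$.

Let $\mathcal C$ be the open set of vectors $c$ such that $c^Th$ is negative on the ray of $\hat h$ and positive on all other extreme rays. It is nonempty, because for small $\beta>0$ it contains the vector defined by

$$
c^Th=\sum_{i\in N,\ \hat h_i=0}h_i-\beta\sum_{i\in N}h_i .
$$

Every $c\in\mathcal C$ has the required properties. ∎

## 3 Running the algorithm backwards

Throughout this section $f$ and $v$ are fixed. We first show that any interior point very near $v$ can be reached in one step from the vicinity of any ascending face.

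**The center of a face.** Let $F$ be ascending, with $S=S(F)$ and $Z=Z(F)$. The function $c^Th-\sum_{i\in S}\log h_i$ has a unique minimizer $u$ in the relative interior of $F$, which we call the *center* of $F$. It satisfies

$$
c^Th=\sum_{i\in S}h_i/u_i\qquad\text{for all }h\in\mathrm{span}\,F. \tag{4}
$$

In particular $c^Tu=|S|\ge1$.

The form $\langle a,h\rangle=\sum_{i\in S}a_ih_i/u_i^2$ is an inner product on $\mathrm{span}\,F$. For $a\in\mathcal N(A)$, define $\Pi a\in\mathrm{span}\,F$ by requiring $\langle a-\Pi a,h\rangle=0$ for all $h\in\mathrm{span}\,F$. The linear map $M=I-2\Pi$ on $\mathcal N(A)$ satisfies

$$
M^2=I,\qquad (Ma)_Z=a_Z .
$$

Fix $R$ such that $R\ge\|u\|+1$ for the centers of all ascending faces, and put

$$
\omega(\sigma)=\sigma+\max\{\|\nabla f(x)-c\|\mid \|x-v\|\le R\sigma\}.
$$

This function is increasing and tends to zero with $\sigma$.

**Lemma 3.1** *There are $\eta_0\in(0,1]$ and $C_0>0$ with the following property. Let $0<\sigma\le\eta_0$, and let $\xi=u+a\in\mathcal N(A)$ satisfy $\xi_N>0$ and $\|a\|\le\eta_0$. Then $x=v+\sigma\xi\in P^o\cap\mathcal V$, and $w=\sigma^{-2}X^2z(x)$ satisfies*

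$$
\|\xi-w-Ma\|\le C_0\big(\|a\|^2+\omega(\sigma)\big).
$$

**Proof:** For small $\eta_0$ we have $x\in P^o\cap\mathcal V$ and $\xi_S\ge u_S/2$. Write $z=z(x)$ and $E=\|a\|^2+\omega(\sigma)$. The vector to be estimated is $-r$, where

$$
r=w-u-2\Pi a\in\mathcal N(A).
$$

For $i\in N$ we have $w_i=\xi_i^2z_i$. Since $\xi_Z=a_Z$, it follows from (3) that $r_Z=w_Z=O(\|a\|^2)$.

Let $h\in\mathrm{span}\,F$. By (2), (3) and (4),

$$
\sum_{i\in S}(z_i-1/u_i)h_i=O(\omega(\sigma))\|h\| .
$$

For $i\in S$,

$$
z_i-\frac1{u_i}=\frac{r_i-2(a-\Pi a)_i-a_i^2/u_i}{\xi_i^2}.
$$

Now $\xi_i^{-2}=u_i^{-2}+O(\|a\|)$ and $\langle a-\Pi a,h\rangle=0$. Consequently

$$
\sum_{i\in S}r_ih_i/\xi_i^2=O(E)\|h\|. \tag{5}
$$

Split $r=r'+r''$, with $r'\in\mathrm{span}\,F$ and $r''$ in the orthogonal complement of $\mathrm{span}\,F$ in $\mathcal N(A)$. On this complement $h\mapsto h_Z$ is injective, so $r''=O(\|r_Z\|)=O(E)$. Taking $h=r'$ in (5) gives $\|r'\|^2=O(E)\|r'\|$. Thus $r=O(E)$. ∎

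Choose $\eta\in(0,\eta_0]$ such that $\|M\|C_0\eta\le1/2$ and $\zeta\eta\le1/2$, and such that on the ball $U=\{\xi\in\mathcal N(A)\mid\|\xi-u\|\le\eta\}$ we have

$$
u_S/2\le\xi_S\le2u_S,\qquad c^T\xi\ge1/2. \tag{6}
$$

The next lemma produces a predecessor of the form $v+\sigma\xi$ with $\xi\in U$. The scale $\sigma$ may depend on $\xi$, which will let us prescribe the step fraction exactly.

**Lemma 3.2** *There are $\bar\delta,C_1>0$ with the following property. Let $x^+\in P^o$ and $\bar\sigma\in(0,\bar\delta]$ satisfy $\|x^+-v\|\le\bar\delta\bar\sigma$, and let $s:U\to[\bar\sigma/2,2\bar\sigma]$ be continuous. Then there is $\xi\in U$ such that, with*

$$
\sigma=s(\xi),\qquad x=v+\sigma\xi,\qquad y=(x^+-v)/\sigma,
$$

*we have $x,x^+\in P^o\cap\mathcal V$ and:*

*(i) $x^+=x-\sigma^{-1}X^2z(x)$; in particular $y_i=\xi_i(1-\xi_iz_i(x))$ for $i\in N$;*

*(ii) $\|\xi-u-My\|\le C_1(\|y\|^2+\omega(\sigma))$;*

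*(iii) $y_Z/2\le\xi_Z\le2y_Z$ and $z_S(x)>0$;*

*(iv) $\nabla f(x')^T(x^+-x)\le-\sigma/4$ for all $x'\in[x,x^+]$.*

**Proof:** All smallness conditions on $\bar\delta$ below are independent of $x^+$, $\bar\sigma$ and $s$. Put $\bar y=(x^+-v)/\bar\sigma$ and

$$
\Omega=\{\xi\in U\mid \bar y_Z/4\le\xi_Z\le4\bar y_Z\}.
$$

This set is compact and convex, and its points satisfy $\xi_N>0$. It contains $u+\bar y$ if $\bar\delta\le\eta$.

For $\xi\in\Omega$ define $\sigma,x,y$ as in the statement and $a,w$ as in Lemma 3.1, which applies when $2\bar\delta\le\eta_0$. Consider the continuous map

$$
T(\xi)=\xi-M(\xi-w-y).
$$

Since $M^2=I$,

$$
T(\xi)-u=My-M(\xi-w-Ma). \tag{7}
$$

The norm of this vector is at most $\eta/2+\|M\|(2\bar\delta+C_0\omega(2\bar\delta))$, which is at most $\eta$ for small $\bar\delta$.

For $i\in Z$ we have $T_i(\xi)=y_i+\xi_i^2z_i(x)$. Here $\bar y_i/2\le y_i\le2\bar y_i$, and for small $\bar\delta$

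$$
|\xi_i^2z_i(x)|\le16\zeta\bar\delta\,\bar y_i\le\bar y_i/4 .
$$

So $T$ maps $\Omega$ into itself, and by Brouwer's theorem it has a fixed point $\xi$. At this point $y=\xi-w$, which is (i).

At the fixed point, (7) gives

$$
\|a-My\|\le\|M\|C_0(\|a\|^2+\omega(\sigma))\le\tfrac12\|a\|+O(\omega(\sigma)).
$$

Hence $a=O(\|y\|+\omega(\sigma))$. Inserting this in the first inequality proves (ii).

For $i\in Z$ we have $|\xi_iz_i(x)|\le\eta\zeta\le1/2$. For $i\in S$ and small $\bar\delta$ we have $y_i\le2\bar\delta<\xi_i$. Together with (i), these facts give (iii).

Finally, the segment $[x,x^+]$ lies within distance $R\sigma$ of $v$. By (6),

$$
\nabla f(x')^T(y-\xi)\le-1/2+O(\bar\delta+\omega(2\bar\delta)),
$$

which proves (iv) for small $\bar\delta$. ∎

There are finitely many faces, so we can use the same $\bar\delta$ and $C_1$ for all ascending ones. We first exploit the freedom in the choice of steps.

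**Theorem 3.3** *If every $i\in N$ belongs to the support of some ascending face, then some run of Algorithm 2.1 converges to $v$.*

**Proof:** Let $F_0,F_1,\dots$ be a sequence of ascending faces with period $p$ whose supports cover $N$, and let $u^k$ be the center of $F_k$. Choose $\delta\in(0,1)$ such that

$$
R\delta\le\bar\delta,\qquad 2R\delta/u^k_i\le1-\theta\quad\text{for all }k\text{ and }i\in S(F_k). \tag{8}
$$

Set $\sigma_k=\delta^{k+1}$.

Given an integer $\ell$, take $x^\ell\in P^o$ within distance $R\sigma_\ell$ of $v$. For $k=\ell-1,\dots,0$, obtain $x^k$ from $x^{k+1}$ by Lemma 3.2, using the face $F_k$ and the constant function $s=\bar\sigma=\sigma_k$. At each stage $\|x^k-v\|\le R\sigma_k$, so the lemma can be applied again. By (6) and (8), $\min_ix_i^{k+1}/x_i^k\le1-\theta$.

Let $k\le\ell-p$ and $i\in N$, and let $j$ be the first index with $j\ge k$ and $i\in S(F_j)$. Then $j<k+p$. By (iii) and (6),

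$$
x_i^k\ge2^{k-j}x_i^j\ge2^{-p}\sigma_ju_i^j .
$$

So, for each $k$, the points $x^k$ stay in a compact subset of $P^o$ as $\ell\to\infty$.

A diagonal argument now yields an infinite sequence in $P^o$ with $\|x^k-v\|\le R\sigma_k$. Properties (i) and (iv) and the bound on the ratios pass to the limit. By Lemma 2.2 the sequence is a run. ∎

**Fixed fractions.** When the fraction is prescribed, the scales $\sigma_k$ are no longer at our disposal, and we must prevent their ratios from drifting. The restoring force comes from a negative multiplier estimate, which exists because $v$ is not optimal.

**Theorem 3.4** *Let $v$ be a non-optimal vertex with two ascending faces $F_0,F_1$ such that $S(F_0)\cup S(F_1)=N$. Then there is $\nu_0<1$ such that, for every $\nu\in(\nu_0,1)$, some run with fixed fraction $\nu$ converges to $v$.*

**Proof:** For any integer $k$, let $u^k,S_k,Z_k,M_k,U_k$ be the objects associated with $F_0$ or $F_1$, according to the parity of $k$. By hypothesis $Z_k\subset S_{k+1}$. Also $Z_k\neq\emptyset$, since $K$ itself is not ascending.

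Put $\epsilon=1-\nu$ and $\tau=\sqrt\epsilon$, and take $\epsilon$ small. Then choose $\rho>0$ with $\omega(\rho/\epsilon)\le\epsilon$. We shall construct points $x^k=v+\sigma_k\xi^k$ with $\xi^k\in U_k$ for $k=0,-1,-2,\dots$, stopping when $\sigma_k$ first exceeds $\rho$. We begin with any $\sigma_0\in(0,\rho]$ and $\xi^0=u^0+\tau u^1$. Write

$$
z^k=z(x^k),\qquad \delta_0=\tau,\qquad \delta_k=\sigma_{k+1}/\sigma_k\ \ (k<0),\qquad \delta_k=\tau e^{\alpha_k}.
$$

*(a) A negative multiplier.* Suppose that $x^k$ is obtained from $x^{k+1}$ by Lemma 3.2, with $\sigma_k\le\rho/\epsilon$. The vector $y$ of that lemma is $\delta_k\xi^{k+1}$. By (iii) and (6),

$$
u_i^{k+1}/4\le\xi_i^k/\delta_k\le4u_i^{k+1}\qquad(i\in Z_k). \tag{9}
$$

This also holds for $k=0$.

Fix $h\in K$ with $c^Th<0$. Using (2), (3) and $z^k_{S_k}>0$, we obtain

$$
\sum_{i\in Z_k}z_i^kh_i\le c^Th+O(\epsilon)\le\tfrac12c^Th .
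$$

So some component of $z^k_{Z_k}$ is below a fixed negative number. By (3) and (9), there are constants $\kappa_+\ge\kappa_->0$, independent of $\epsilon$, $\sigma_0$ and $k$, such that

$$
\kappa_k:=\delta_k^{-1}\max_{i\in Z_k}(-\xi_i^kz_i^k)\in[\kappa_-,\kappa_+].
$$

Fix $H>0$ with $\kappa_-e^H-\kappa_+e^{-H}\ge1$. We shall maintain $|\alpha_k|\le H+1$. From here on, the constants in $O(\cdot)$ may depend on $H$, but not on $\epsilon$, $\sigma_0$ or the indices.

*(b) One backward step.* Let $k<0$, and assume that the points with indices $k<j\le0$ have been constructed, with $|\alpha_j|\le H+1$ and $\sigma_j\le\rho$. Define

$$
s(\xi)=\min_{i\in S_k}\frac{x_i^{k+1}}{\epsilon\,\xi_i}\quad(\xi\in U_k),\qquad\bar\sigma=s(u^k).
$$

By (6), $s$ takes values in $[\bar\sigma/2,2\bar\sigma]$.

The components $x_i^{k+1}$ are of exact order $\tau\sigma_{k+1}$ for $i\in Z_{k+1}$, and of exact order $\sigma_{k+1}$ for $i\in S_{k+1}$. So for small $\epsilon$ the minimum is attained in $Z_{k+1}$, and $\bar\sigma$ is of exact order $\sigma_{k+1}/\tau$. In particular

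$$
2\bar\sigma\le\rho/\epsilon\le\epsilon,\qquad \|x^{k+1}-v\|=O(\tau)\bar\sigma .
$$

Lemma 3.2 therefore gives $x^k$, with $\sigma_k\le\rho/\epsilon$ and $\alpha_k=O(1)$.

The equation $\sigma_k=s(\xi^k)$ says that $\min_{i\in S_k}x_i^{k+1}/x_i^k=\epsilon$. The ratios with $i\in Z_k\cup B$ are at least $1/4$. By Lemma 2.2, the step from $x^k$ to $x^{k+1}$ is an iteration with fraction $\nu$.

*(c) The bound on $\alpha_k$.* For $k\le j<0$, part (ii) of Lemma 3.2 gives $\xi^j=u^j+\delta_jM_j\xi^{j+1}+O(\tau^2)$. Hence $\xi^j=u^j+O(\tau)$, which is also true for $j=0$. Substituting back,

$$
\xi^j=u^j+\delta_jM_ju^{j+1}+O(\tau^2)\qquad(k\le j<0). \tag{10}
$$

In the same range of $j$, part (i) and the choice of $s$ give

$$
\xi_i^j=\frac{\delta_j\xi_i^{j+1}}{1-\xi_i^jz_i^j}\quad(i\in Z_j),\qquad\quad
\epsilon=\delta_j\min_{i\in Z_{j+1}}\frac{\xi_i^{j+1}}{\xi_i^j}. \tag{11}
$$

The first identity shows that $\xi_i^j=\delta_ju_i^{j+1}(1+O(\tau))$ for $i\in Z_j$, and this too is true for $j=0$. Since $u^{j+2}=u^j$, the second identity becomes $\epsilon=\delta_j\delta_{j+1}(1+O(\tau))$, that is,

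$$
\alpha_j+\alpha_{j+1}=O(\tau)\qquad(k\le j<0). \tag{12}
$$

As $\alpha_0=0$, this proves $|\alpha_k|\le H+1$ when $k\ge-3$.

Now let $k\le j\le-3$. By (12), $\delta_j-\delta_{j+2}=O(\tau^2)$, and then (10) gives $\xi^j-\xi^{j+2}=O(\tau^2)$. Combining the two identities in (11), we get

$$
\epsilon=\delta_j\delta_{j+1}\min_{i\in Z_{j+1}}\frac{\xi_i^{j+2}/\xi_i^j}{1-\xi_i^{j+1}z_i^{j+1}}
=\delta_j\delta_{j+1}\frac{1+O(\tau^2)}{1+\kappa_{j+1}\delta_{j+1}} .
$$

Taking logarithms,

$$
\alpha_j+\alpha_{j+1}=\tau\kappa_{j+1}e^{\alpha_{j+1}}+O(\tau^2).
$$

For $k\le-4$, subtract the case $j=k+1$ from the case $j=k$ and use (12):

$$
\alpha_k-\alpha_{k+2}=\tau\big(\kappa_{k+1}e^{-\alpha_{k+2}}-\kappa_{k+2}e^{\alpha_{k+2}}\big)+O(\tau^2).
$$

The right-hand side is $O(\tau)$. For small $\tau$, by the choice of $H$, it is negative if $\alpha_{k+2}\ge H$ and positive if $\alpha_{k+2}\le-H$. In every case $|\alpha_k|\le H+1$, which closes the induction.

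*(d) Passage to the limit.* For small $\epsilon$, each backward step multiplies the scale by a factor between $2$ and $1/\epsilon$. The construction therefore stops at a scale in $(\rho,\rho/\epsilon]$, after a number of steps that tends to infinity as $\sigma_0\to0$.

Renumber each finite sequence so that it starts at the point where the construction stopped. Its $j$-th point then has scale between $\rho\epsilon^j$ and $2^{-j}\rho/\epsilon$. By (6) and (9), this point lies in a compact subset of $P^o$ that does not depend on the length of the sequence. A diagonal argument and Lemma 2.2 give an infinite run with fixed fraction $\nu$ that converges to $v$. ∎

## 4 Necessity of non-degeneracy

We can now show that no vertex that fails to be simple is safe. Redundant inequalities are allowed in the first theorem.

**Theorem 4.1** *Let $v$ be a vertex of $P$ that is not simple. There is a nonempty open set $\mathcal C\subset\mathbb R^n$ such that, for every convex continuously differentiable $f$ with $\nabla f(v)\in\mathcal C$, the vertex $v$ is not optimal and:*

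*(i) for every $\nu<1$ close enough to one, some run with fixed fraction $\nu$ converges to $v$;*

*(ii) if $f$ is a polynomial, there is a nonempty open subset of $P^o$ from each point of which some run, with suitably chosen steps, converges to $v$.*

**Proof:** Take $\mathcal C,F_0,F_1$ from Lemma 2.3. Part (i) follows from Theorem 3.4.

For (ii), choose faces $G_1\subset\dots\subset G_{q-1}=F_0$ with $\dim G_j=j$, and put $G_q=F_1$. All are ascending. Each $S(G_j)$ contains an index $i_j$ that belongs to none of the earlier supports.

Let $\hat x$ be a point of a run converging to $v$. Let $W$ be the set of points from which $q$ iterations can lead to $\hat x$, and let $Y\subset\mathbb R^q$ be the image of $W$ under $x\mapsto(x_{i_1},\dots,x_{i_q})$. By the Tarski–Seidenberg theorem [1], both sets are semialgebraic. The number and degrees of the polynomials describing $Y$ are bounded independently of $\hat x$. It suffices to show that $Y$ has an interior point when $\hat x$ is near $v$. Then $W$ has dimension $q$, and so it contains an open subset of $P^o$.

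Choose $\delta$ as in (8) for the faces $G_j$. Consider scales satisfying

$$
\sigma_1\le\delta,\qquad\sigma_{j+1}\le\delta\sigma_j,\qquad\|\hat x-v\|\le R\delta\sigma_q .
$$

As in Theorem 3.3, we go backwards from $\hat x$ through $G_q,\dots,G_1$ with these scales, and reach a point $x\in W$. By (6) and Lemma 3.2(iii),

$$
\log x_{i_j}=\log\sigma_j+O(1),\qquad j=1,\dots,q.
$$

As $\hat x\to v$, the permitted vectors $(\log\sigma_j)$ fill arbitrarily large cubes. Each point of such a cube is within a bounded distance of the componentwise logarithm $\log Y$.

If $Y$ had empty interior, a nonzero polynomial of bounded degree would vanish on it. At a positive zero of this polynomial, its two terms of largest absolute value are within a bounded factor of each other. So $\log Y$ would lie within a bounded distance of a bounded number of hyperplanes. Comparing volumes in a large cube gives a contradiction. ∎

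**Theorem 4.2** *Assume that the constraints of (1) are irredundant. The following statements are equivalent:*

*(a) Every point of $P$ is primal non-degenerate.*

*(b) For every convex continuously differentiable $f$ with a nonempty bounded optimal set, all accumulation points of all runs are optimal.*

*(c) For every strongly convex quadratic $f$, there are fractions $\nu$ arbitrarily close to one for which no run with fixed fraction $\nu$ converges to a non-optimal point.*

*If $P$ is bounded, "strongly convex quadratic" may be replaced by "linear" in (c).*

**Proof:** That (a) implies (b) is the theorem of Gonzaga and Carlos [6]. Clearly (b) implies (c).

If (a) fails, then some vertex $v$ is degenerate, and hence not simple. Take $c\in\mathcal C$ as in Theorem 4.1, and let $f(x)=c^Tx+\frac12\|x-v\|^2$, or $f(x)=c^Tx$ if $P$ is bounded. Theorem 4.1(i) shows that (c) fails. ∎

These theorems do not classify simple polyhedra that are degenerate only because of redundant inequalities.

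**The assignment problem.** On some polyhedra the cost hardly needs to be chosen. Let $P$ be the set of doubly stochastic matrices of order $p\ge3$, with one dependent equation removed, and let $f(x)=\sum c_{ij}x_{ij}$.

**Corollary 4.3** *(i) If the $p!$ assignments have distinct costs, then for every $\nu<1$ close enough to one some run with fixed fraction $\nu$ converges to the second best assignment.*

*(ii) Let the $c_{ij}$ be independent and uniform on $[0,1]$. The expected proportion of assignments that satisfy the hypothesis of Theorem 3.3, and thus are limits of runs with suitably chosen steps, tends to one as $p\to\infty$.*

**Proof:** (i) Let $v$ be the second best assignment. The best one uses at least two positions at which $v$ vanishes. For each of two such positions $(i,j)$, the face $\{h\in K\mid h_{ij}=0\}$ is generated by directions from $v$ to more expensive assignments, so it is ascending. Since $p\ge3$, any other position is used by some assignment that avoids $(i,j)$. The support of this face is therefore $N\setminus\{(i,j)\}$, and Theorem 3.4 applies.

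(ii) By symmetry we may take $v$ to be the identity. Then $K$ is the cone of nonnegative circulations in the complete directed graph, and its extreme rays are the directed cycles. Fix an arc $(i,j)$. The cycle $i\to j\to k\to l\to i$ is ascending whenever

$$
c_{jk}+c_{kl}+c_{li}+(1-c_{kk})+(1-c_{ll})>4 .
$$

This event has probability $1/120$, and disjoint pairs $\{k,l\}$ give independent events. So the probability that some arc lies on no ascending cycle is at most $p^2(119/120)^{\lfloor(p-2)/2\rfloor}$, which tends to zero. ∎

## 5 Stable false convergence

So far, either the initial point or the steps had to be specially chosen. We now exhibit non-optimal vertices that attract an open set under a fixed fraction.

**Hypotheses.** Let $q\ge5$ be odd, and let $v$ be a vertex with $N=\{1,\dots,q+1\}$. The components $h_N$ of the vectors $h\in\mathcal N(A)$ are then bound by exactly one linear relation. We assume that it is

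$$
h_1+h_3+\dots+h_q=h_2+h_4+\dots+h_{q+1}. \tag{13}
$$

Indices in $N$ are read modulo $q+1$. Let $h^i\in K$ have components $i$ and $i+1$ equal to one, and all other components in $N$ equal to zero. We also assume that

$$
v\text{ is not optimal},\qquad \gamma_i:=c^Th^i>0\quad\text{for all }i\in N. \tag{14}
$$

Each extreme ray of $K$ has one odd and one even index in its support. It is therefore generated by an alternating sum $h^i-h^{i+1}+\dots+h^{i+2l}$. If all $\gamma_i$ were equal, $v$ would be optimal. So they are not all equal, and the inequality of arithmetic and geometric means gives

$$
\bar\beta:=\frac1{q+1}\sum_{i\in N}\beta_i>1,\qquad\text{where }\beta_i=2\frac{\gamma_{i+1}}{\gamma_i}-1. \tag{15}
$$

**Coordinates.** The iterates will visit the edges $h^1,h^2,\dots$ in cyclic order. Put $\epsilon=1-\nu$ and $\tau=\epsilon^{1/q}$. For $x\in P^o$ and $i\in N$, define $t=t^i(x)\in\mathbb R^q$ by

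$$
\tau t_1=\frac{x_{i+2}}{x_i},\qquad \tau t_j=\frac{x_{i+j+1}}{x_{i+j}}\quad(2\le j<q),\qquad \tau t_q=\frac{\epsilon x_i}{x_{i+q}} .
$$

The product of the $t_j$ is one. Hence $V(t)=\sum_jt_j\ge q$, with equality only when all $t_j=1$. An upper bound on $V(t)$ keeps every $t_j$ away from zero and infinity.

**Lemma 5.1** *For every sufficiently small $\tau$ there is $\rho>0$ with the following property. Let $x\in P^o$ and $t=t^i(x)$ satisfy $x_i\le\rho$ and $V(t)\le q+3$. Then the iteration with fraction $\nu$ gives a point $x^+$ with $x^+_{i+1}\le x_i/2$ and*

$$
t^{i+1}(x^+)=\big(t_2(1+\tau\Delta),\,t_3,\dots,t_q,\,t_1(1-\tau\Delta)\big)+O(\tau^2),\qquad\Delta=\beta_it_1+t_2 .
$$

*The constant in $O(\cdot)$ is independent of $\tau$, $i$ and $x$.*

**Proof:** We have $x_{i+j}=O(\tau^{j-1})x_i$ for $2\le j\le q$. Applying (13) to $x-v$,

$$
x_{i+1}=x_i\big(1+\tau t_1+O(\tau^2)\big).
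$$

In particular $\|x-v\|=O(x_i)$. Choose $\rho\le\tau$ so small that $x\in\mathcal V$ and $\nabla f=c+O(\tau)$ at all the points considered below, which lie within distance $O(\rho)$ of $v$.

Write $z=z(x)$. By (2) and (3), $z_j+z_{j+1}=\gamma_j+O(\tau)$ for all $j\in N$. Applying (13) to $X^2z$,

$$
x_{i+1}^2z_{i+1}=x_i^2\big(z_i+O(\tau^2)\big).
$$

It follows that $z_i$ and $z_{i+1}$ both equal $\gamma_i/2+O(\tau)$, and that

$$
\frac{z_{i+2}}{z_i}=\beta_i+O(\tau),\qquad\frac{x_{i+1}z_{i+1}}{x_iz_i}=1-\tau t_1+O(\tau^2)<1 .
$$

All other products $x_jz_j$, including those with $j\in B$, are $O(\tau)x_i$. So the largest product is $x_iz_i$, and the search segment ends at the point

$$
x_j^+=x_j\Big(1-\nu\frac{x_jz_j}{x_iz_i}\Big),\qquad j=1,\dots,n.
$$

Since $x^+-x=-x_i(h^i+O(\tau))$ and $\gamma_i>0$, the objective decreases strictly on the segment. Thus $x^+$ is the next iterate. Its components satisfy

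$$
x_i^+=\epsilon x_i,\qquad x_{i+2}^+=x_{i+2}\big(1-\tau\beta_it_1+O(\tau^2)\big),
$$

$$
x_{i+j}^+=x_{i+j}\big(1+O(\tau^2)\big)\qquad(3\le j\le q).
$$

The remaining component in $N$ is given by (13):

$$
x_{i+1}^+=x_{i+2}^+-x_{i+3}^++O(\tau^2)x_{i+2}=x_{i+2}\big(1-\tau\Delta+O(\tau^2)\big).
$$

In particular $x_{i+1}^+=O(\tau)x_i\le x_i/2$. Substituting these expressions in the definition of $t^{i+1}(x^+)$ gives the stated formula. ∎

**Theorem 5.2** *Let $q\ge 5$ be odd, and let the vertex $v$ and the objective $f$ satisfy (13) and (14). Then there is $\nu_0<1$ such that, for every $\nu\in(\nu_0,1)$, the algorithm with fixed fraction $\nu$ converges to the non-optimal vertex $v$ from all points of a nonempty open subset of $P^o$.*

**Proof:** Let $x_1<\rho$, and let $t=t^1(x)$ satisfy $V(t)<q+2$. These conditions define an open subset $\mathcal O$ of $P^o$. It is nonempty: take $x_1$ small and all $t_j=1$, and determine $x_2$ from (13).

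Follow $q(q+1)$ iterations from $x\in\mathcal O$. By Lemma 5.1, an iteration with current index $i$ and current coordinates $t'$ changes $V$ by

$$
\tau(t'_2-t'_1)(\beta_it'_1+t'_2)+O(\tau^2).
$$

For small $\tau$, the value of $V$ therefore stays below $q+3$, and the lemma applies throughout.

Up to $O(\tau)$, each iteration shifts the coordinates cyclically, with period $q$. The index $i$ has period $q+1$. The two periods are coprime, so each $\beta_i$ meets each pair $(t_j,t_{j+1})$ exactly once, where $t_{q+1}=t_1$. The total change of $V$ is thus

$$
\tau(q+1)\sum_{j=1}^q(t_{j+1}-t_j)(\bar\beta t_j+t_{j+1})+O(\tau^2)
=-\tau\,\frac{(q+1)(\bar\beta-1)}2\sum_{j=1}^q(t_{j+1}-t_j)^2+O(\tau^2).
$$

On the compact set of positive vectors with $\prod_jt_j=1$ and $q+1\le V(t)\le q+2$, the last sum has a positive minimum. By (15), $V$ decreases in this case when $\tau$ is small. If instead $V(t)<q+1$, the new value is below $q+2$, because the change is $O(\tau)$.

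So after $q(q+1)$ iterations the point is again in $\mathcal O$, and Lemma 5.1 applies forever. The current component $x_i$ is at least halved at every iteration, and $\|x-v\|=O(x_i)$. Hence the run converges to $v$. ∎

**A shortest path problem.** Join a source to an intermediate node by three arcs with flows $x_1,x_3,x_5$. Join this node to a sink by three arcs with flows $x_2,x_4,x_6$, and add a direct arc from source to sink with flow $x_7$. Consider

$$
\begin{array}{rl}
\text{minimize}& x_1+4x_2+4x_3+x_4+4x_5+4x_6+4x_7\\
\text{subject to}& x_1+x_3+x_5+x_7=1,\\
& x_2+x_4+x_6+x_7=1,\qquad x\ge0 .
\end{array}
$$

The unique shortest path uses arcs 1 and 4 and has length 2. The direct arc has length 4. It corresponds to a vertex that satisfies (13) and (14), with $q=5$ and $\gamma=(1,4,1,1,4,1)$.

By Theorem 5.2, for every fixed fraction close enough to one, the algorithm converges to the direct arc from an open set of initial flows. Condition (14) is open, so the same is true for all nearby arc lengths.
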